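# Short proofs of sparse recovery bounds for nonconvex regularized $M$-estimators over $\ell_q$-balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of the two main results of Li, Wu, Li, Wang and Yao on nonconvex regularized $M$-estimators under soft sparsity. The recovery bound for stationary points follows from one scalar inequality and Hölder's inequality, with no index sets and no cone condition. Its original statement is false for part of its parameter range. We give a counterexample and prove the bound under the sharp curvature condition. Linear convergence of the proximal gradient method follows from a single recursion, with no epochs and no localization of the iterates. The resulting error bound and iteration count are smaller than the original ones.

## 1. Introduction

When the dimension $n$ of a model exceeds the sample size $m$, its parameter $\beta^*$ can be estimated only under a structural hypothesis such as sparsity. A standard estimator minimizes the sum of a loss and a regularizer, and either may be nonconvex. Examples are the corrected least squares loss (Loh and Wainwright, 2012), SCAD (Fan and Li, 2001) and MCP (Zhang, 2010). One then asks how far a stationary point can be from $\beta^*$, and how fast a first-order method approaches a global solution.

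For convex problems, these questions were treated by Negahban et al. (2012) and Agarwal et al. (2012). Loh and Wainwright (2015) handled nonconvex problems with exactly sparse $\beta^*$, and Li et al. (2019, Theorems 1 and 2) extended both results to $\ell_q$-balls. Their statistical proof passes from subgradients to penalty values, sorts the error coordinates, derives a cone condition and tunes a threshold. The short recent proof of Takbiri (2026, Theorem 3) avoids sorting, but retains the cone and assumes exact sparsity. The algorithmic proof of Li et al. traps the iterates in a ball by induction, and then restarts a contraction over a sequence of epochs, following Agarwal et al.

Our purpose is to remove these steps. First, we measure the error $\delta=\beta-\beta^*$ through the single quantity $\sum_j\min\{|\delta_j|,|\beta_j^*|\}$. One inequality bounds both $\|\delta\|_2^2$ and $\|\delta\|_1$ by it, and Hölder's inequality finishes the proof for every $q\in[0,1]$ (Theorem 1). Second, we exhibit a potential that contracts, up to a fixed additive error, at each proximal gradient step (Theorem 2).

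One qualification is necessary: **Theorem 1 of Li et al. (2019) is false as stated.** In the notation below, it assumes $\gamma_1>\mu_1-\mu_2/2$, whereas the correct threshold is $\gamma_1>\frac58\mu_1$. We prove the claimed rates throughout this range and show that consistency can fail outside it. We also recover the original constants whenever $\mu_2\le\frac23\mu_1$ or $\gamma_1\ge0.85\mu_1$. This includes the case $\mu_2=0$ that those authors recommend for SCAD and MCP.

Several ingredients are borrowed. The localization step in Theorem 1, the elementary penalty bounds, and the use of the side constraint to absorb the tolerance term come from Loh and Wainwright (2015). Feng and Zhang (2019) also work directly with the derivative of a concave penalty. Lemma 3 is a two-point variant of the cone bound of Agarwal et al. (2012). Identity (23) follows from the three-point identity of Chen and Teboulle (1993), and She et al. (2021) use such Bregman calculus to bound the statistical error of iterates.

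Section 2 states the assumptions, Section 3 proves the two theorems, Section 4 gives the counterexample, and Section 5 concludes. The Appendix treats a degenerate range of step sizes. Throughout, $\zeta:=(\log n)/m>0$, and $e_j$ is the $j$th coordinate vector.

## 2. Problem setup

### 2.1. Nonconvex regularized $M$-estimation

Let $\mathcal L_m:\mathbb R^n\to\mathbb R$ be differentiable, let $\lambda>0$, and let $\mathcal R_\lambda(\beta)=\sum_j\rho_\lambda(\beta_j)$. We consider
$$\min_{\beta\in\Omega}\ \phi(\beta):=\mathcal L_m(\beta)+\mathcal R_\lambda(\beta),\qquad \Omega:=\{\beta:g(\beta)\le r\},\tag{1}$$
where $r>0$, and $g$ is convex with $g\ge\omega\|\cdot\|_1$ for some $\omega>0$. Thus $\|\beta\|_1\le\bar r:=r/\omega$ on $\Omega$. We fix $q\in[0,1]$ and always assume that
$$\beta^*\in\Omega,\qquad \sum_j|\beta_j^*|^q\le R_q.$$
For $q=0$ the sum counts the nonzero coordinates.

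### 2.2. Restricted strong convexity and smoothness

Let $\gamma_i>0$ and $\tau_i\ge0$ be constants. The statistical result uses the restricted strong convexity (RSC) condition
$$\langle\nabla\mathcal L_m(\beta^*+\delta)-\nabla\mathcal L_m(\beta^*),\delta\rangle\ge\begin{cases}\gamma_1\|\delta\|_2^2-\tau_1\zeta\|\delta\|_1^2,&\|\delta\|_2\le3,\\ \gamma_2\|\delta\|_2-\tau_2\sqrt\zeta\|\delta\|_1,&\|\delta\|_2>3.\end{cases}\tag{2}$$

For differentiable $f$, write $\mathcal T_f(\beta,\beta'):=f(\beta)-f(\beta')-\langle\nabla f(\beta'),\beta-\beta'\rangle$, and put $\mathcal T:=\mathcal T_{\mathcal L_m}$. The algorithmic result assumes that, for all $\beta,\delta\in\mathbb R^n$,
$$\mathcal T(\beta+\delta,\beta)\ge\begin{cases}\gamma_3\|\delta\|_2^2-\tau_3\zeta\|\delta\|_1^2,&\|\delta\|_2\le3,\\ \gamma_4\|\delta\|_2-\tau_4\sqrt\zeta\|\delta\|_1,&\|\delta\|_2>3,\end{cases}\tag{3}$$
$$\mathcal T(\beta+\delta,\beta)\le\gamma_5\|\delta\|_2^2+\tau_5\zeta\|\delta\|_1^2.\tag{4}$$
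These are the conditions of Li et al. (2019). Loh and Wainwright (2015) restrict the base point in (3) to a ball, and we do not treat that variant.

### 2.3. Regularity conditions on the regularizer

**Assumption 1.**

(i) The function $\rho_\lambda$ is even and $\rho_\lambda(0)=0$. On $(0,\infty)$ it is differentiable and nondecreasing, $\rho_\lambda(t)/t$ is nonincreasing, and $\rho_\lambda'(0+)=\Lambda:=\lambda L>0$.

(ii) We have $\rho_\lambda=h_\lambda+q_\lambda$, where $h_\lambda$ is convex and $q_\lambda$ is even and differentiable with $q_\lambda(0)=q_\lambda'(0)=0$. All difference quotients of $q'_\lambda$ lie in $[-\mu_1,-\mu_2]$, where $0\le\mu_2\le\mu_1$.

This is the assumption of Li et al. with subadditivity omitted. Put $\mathcal H_\lambda(\beta):=\sum_jh_\lambda(\beta_j)$ and $\mathcal Q_\lambda(\beta):=\sum_jq_\lambda(\beta_j)$. For $t>0$ we have $h'_\lambda(t)\ge h'_\lambda(0+)=\Lambda$, $q'_\lambda(t)\ge-\mu_1t$ and $\rho_\lambda'(t)\le\rho_\lambda(t)/t\le\Lambda$. Hence
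$$\max\{0,\Lambda-\mu_1t\}\le\rho_\lambda'(t)\le\Lambda\quad(t>0),\qquad \mathcal H_\lambda\ge\Lambda\|\cdot\|_1.\tag{5}$$
A subgradient $z\in\partial\mathcal R_\lambda(\beta)$ has $z_j=\rho_\lambda'(\beta_j)$ if $\beta_j\ne0$, and $|z_j|\le\Lambda$ otherwise.

## 3. Main results

For $\beta\in\Omega$ and $\delta=\beta-\beta^*$, define
$$W(\beta):=\sum_j\min\{|\delta_j|,|\beta_j^*|\}.$$
Since $|\delta_j|\le|\beta_j|+\min\{|\delta_j|,|\beta_j^*|\}$, we have
$$\|\delta\|_1\le\bar r+W(\beta)\quad\text{and}\quad\|\delta\|_1\le2\bar r,\qquad\text{so}\qquad\|\delta\|_1^2\le\bar r\big(\|\delta\|_1+2W(\beta)\big).\tag{6}$$
The next lemma supplies one inequality for each theorem.

**Lemma 1.** *Let $\beta\in\Omega$, $\delta=\beta-\beta^*$, $z\in\partial\mathcal R_\lambda(\beta)$ and $c\in[0,1]$. Then*
$$\langle z,\delta\rangle\ge c\big(\Lambda\|\delta\|_1-\mu_1\|\delta\|_2^2\big)-(1+c)\Lambda W(\beta),\tag{7}$$
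$$\mathcal R_\lambda(\beta)-\mathcal R_\lambda(\beta^*)\ge\Lambda\|\delta\|_1-\tfrac{\mu_1}2\|\delta\|_2^2-2\Lambda W(\beta).\tag{8}$$

*Proof.* Both inequalities are sums over coordinates, so we may treat $\beta,\beta^*,\delta,z$ as scalars. If $|\delta|\le|\beta^*|$, both left sides are at least $-\Lambda|\delta|$ and both right sides are at most $-\Lambda|\delta|$.

Suppose that $|\delta|>|\beta^*|$. Then $\beta$ has the sign of $\delta$, so $z\delta=\rho_\lambda'(|\beta|)|\delta|\ge0$. Moreover,
$$z\delta\ge\Lambda|\delta|-\mu_1\delta^2-\Lambda|\beta^*|.$$
Indeed, the right side is nonpositive if $\mu_1|\delta|\ge\Lambda$, and otherwise we use $\rho_\lambda'(|\beta|)\ge\Lambda-\mu_1|\delta|-\mu_1|\beta^*|$. As $z\delta\ge cz\delta$, this proves (7).

By (5), $\rho_\lambda$ is $\Lambda$-Lipschitz, so $\rho_\lambda(\beta)-\rho_\lambda(\beta^*)\ge\rho_\lambda(\delta)-2\Lambda|\beta^*|$. Integrating (5) gives $\rho_\lambda(\delta)\ge\Lambda|\delta|-\mu_1\delta^2/2$, and (8) follows. ∎

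### 3.1. Statistical results

A point $\tilde\beta\in\Omega$ is *stationary* if some $z\in\partial\mathcal R_\lambda(\tilde\beta)$ satisfies $\langle\nabla\mathcal L_m(\tilde\beta)+z,\beta-\tilde\beta\rangle\ge0$ for all $\beta\in\Omega$.

**Theorem 1.** *Suppose that Assumption 1 and (2) hold with $\gamma_1>\frac58\mu_1$, and that*
$$\frac2L\max\big\{\|\nabla\mathcal L_m(\beta^*)\|_\infty,\gamma_2\sqrt\zeta\big\}\le\lambda\le\frac{\gamma_2\omega}{2rL},\qquad m\ge\frac{16r^2\max\{\tau_1^2,\tau_2^2\}}{\gamma_2^2\omega^2}\log n.\tag{9}$$
*Choose any $c\in(\frac58,1]$ with $c\mu_1<\gamma_1$, and set $\eta:=(c+\frac54)\Lambda/(\gamma_1-c\mu_1)$. Then every stationary point $\tilde\beta$ of (1) satisfies*
$$\|\tilde\beta-\beta^*\|_2^2\le R_q\eta^{2-q},\qquad\|\tilde\beta-\beta^*\|_1\le\frac{8c+10}{8c-5}R_q\eta^{1-q}.\tag{10}$$

*Proof.* Write $\delta=\tilde\beta-\beta^*$ and $W=W(\tilde\beta)$. Testing stationarity at $\beta^*$ gives
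$$\langle\nabla\mathcal L_m(\tilde\beta)-\nabla\mathcal L_m(\beta^*),\delta\rangle+\langle z,\delta\rangle\le\tfrac12\Lambda\|\delta\|_1.\tag{11}$$
If $\|\delta\|_2>3$, then (2), (11) and (9) give $\gamma_2\|\delta\|_2\le2\bar r(\frac32\Lambda+\tau_2\sqrt\zeta)\le2\gamma_2$, which is impossible. So the first line of (2) applies.

By (9), $\tau_1\zeta\bar r\le\gamma_2\sqrt\zeta/4\le\Lambda/8$. Substituting (2), (6) and (7) into (11) therefore yields
$$(\gamma_1-c\mu_1)\|\delta\|_2^2+\big(c-\tfrac58\big)\Lambda\|\delta\|_1\le\big(c+\tfrac54\big)\Lambda W.\tag{12}$$
In particular, $\|\delta\|_2^2\le\eta W$. A minimum is at most any weighted geometric mean, so for $q<1$ Hölder's inequality gives
$$W\le\sum_j\big(|\beta_j^*|^q\big)^{\frac1{2-q}}\big(\delta_j^2\big)^{\frac{1-q}{2-q}}\le R_q^{\frac1{2-q}}(\eta W)^{\frac{1-q}{2-q}}.$$
Thus $W\le R_q\eta^{1-q}$, which is also clear for $q=1$. Inserting this into (12) proves both bounds. ∎

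**Remark 1.** Under (2), (9) and $a:=\gamma_1-\mu_1+\mu_2/2>0$, Li et al. (2019, Theorem 1) assert that
$$\|\tilde\beta-\beta^*\|_2^2\le C_2R_q(\Lambda/a)^{2-q},\qquad\|\tilde\beta-\beta^*\|_1\le C_1R_q(\Lambda/a)^{1-q},\tag{13}$$
with $C_2=(\sqrt{57}+7)^2>211$ and $C_1=4(2\sqrt{57}+15)>120$.

(i) If $\mu_2\le\frac23\mu_1$, take $c=\frac23$. Then $\gamma_1-c\mu_1\ge a$ and $\eta\le2\Lambda/a$, so (13) holds with $C_2=4$ and $C_1=92$.

(ii) If $\gamma_1\ge0.85\mu_1$, take $c=\frac34$. Then $a\le\gamma_1-\mu_1/2\le\frac72(\gamma_1-c\mu_1)$ and $\eta\le7\Lambda/a$, so (13) holds with $C_2=49$ and $C_1=112$.

(iii) In the remaining cases with $\gamma_1>\frac58\mu_1$, Theorem 1 gives the same rates with different constants. Section 4 shows that the original constants cannot hold throughout this range, and that the rates fail at $\gamma_1=\frac58\mu_1$.

### 3.2. Algorithmic results

As in Li et al. (2019), take $g=\mathcal H_\lambda/\lambda$, so that $\omega=L$ is admissible by (5). Put $\bar{\mathcal L}_m:=\mathcal L_m+\mathcal Q_\lambda$ and $\bar{\mathcal T}:=\mathcal T_{\bar{\mathcal L}_m}$. The proximal gradient method (Nesterov, 2007) with step size $1/v>0$ is
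$$\beta^{t+1}=\operatorname*{arg\,min}_{\beta\in\Omega}\Big\{\langle\nabla\bar{\mathcal L}_m(\beta^t),\beta\rangle+\frac v2\|\beta-\beta^t\|_2^2+\mathcal H_\lambda(\beta)\Big\}.\tag{14}$$
Let $\hat\beta$ be a global solution of (1). Set $\gamma:=\min\{\gamma_3,\gamma_4\}$, $\tau:=\max\{\tau_3,\tau_4,\tau_5\}$, and
$$\alpha:=2\gamma-\mu_1,\qquad\sigma:=\tau\zeta,\qquad s:=R_q\zeta^{-q/2},\qquad\theta:=256s\sigma/\alpha.$$
In this notation, the quantities $\bar\epsilon_{\rm stat}$, $\kappa$ and $\xi$ of Li et al. are
$$\bar\epsilon:=8\big(\sqrt s\,\|\hat\beta-\beta^*\|_2+s\sqrt\zeta\big),\qquad\kappa:=\frac{1-\frac\alpha{8v}+\theta}{1-\theta},\qquad\xi:=\frac{2\sigma(\frac\alpha{8v}+2\theta+5)}{1-\theta}.$$
Finally, let $\Delta_0:=\phi(\beta^0)-\phi(\hat\beta)$ and $\Delta_{\min}:=8\xi\bar\epsilon^2/(1-\kappa)$.

**Theorem 2.** *Suppose that Assumption 1, (3) and (4) hold. Let $\beta^0\in\Omega$, $v\ge2\gamma_5-\mu_2$, $\theta<1$ and $\kappa\in(0,1)$, and assume that*
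$$\frac4L\max\big\{\|\nabla\mathcal L_m(\beta^*)\|_\infty,\tau\sqrt\zeta\big\}\le\lambda\le\frac{6\gamma-9\mu_1}{4r},\qquad m\ge\frac{4r^2}{L^2}\log n.\tag{15}$$
*Then for every $t\ge0$,*
$$\alpha\|\beta^t-\hat\beta\|_2^2\le3\kappa^t\Delta_0+\Delta_{\min}.\tag{16}$$
*In particular, $\|\beta^t-\hat\beta\|_2^2\le4\Delta^*/\alpha$ whenever $\Delta^*\ge\Delta_{\min}$ and $t\ge\log(\Delta_0/\Delta^*)/\log(1/\kappa)$.*

**Remark 2.** (i) Li et al. (2019, Theorem 2) give the larger bound $\frac4\alpha\big(\Delta^*+\frac{\Delta^{*2}}{2\tau}+4\sigma\bar\epsilon^2\big)$, after a further
$$\log_2\log_2\Big(\frac{r\lambda}{\Delta^*}\Big)\Big(1+\frac{\log2}{\log(1/\kappa)}\Big)$$
iterations. They also assume $\|\beta^0-\hat\beta\|_2\le3$, $v\ge\mu_1$ and a second lower bound on $m$.

(ii) The conditions $\beta^0\in\Omega$, $\theta<1$ and $\kappa\in(0,1)$ are implicit in their statement and are used in their proof. Their double logarithm counts epochs, and we read it as nonnegative. With these conventions, Theorem 2 contains their theorem.

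The proof rests on two lemmas. The first makes it unnecessary to localize the iterates.

**Lemma 2.** *Under the hypotheses of Theorem 2, for all $\beta,\delta\in\mathbb R^n$,*
$$\frac\alpha2\|\delta\|_2^2-\sigma\|\delta\|_1^2\le\bar{\mathcal T}(\beta+\delta,\beta)\le\frac v2\|\delta\|_2^2+\sigma\|\delta\|_1^2.\tag{17}$$

*Proof.* Put $K=\gamma\|\delta\|_2^2-\sigma\|\delta\|_1^2$ and $\psi(t)=\mathcal L_m(\beta+t\delta)-Kt^2$. By (3), $\psi(t)\ge\psi(t')+\psi'(t')(t-t')$ whenever $|t-t'|\|\delta\|_2\le3$. Hence $\psi'$ is locally nondecreasing, and therefore nondecreasing. So $\psi(1)\ge\psi(0)+\psi'(0)$, that is, $\mathcal T(\beta+\delta,\beta)\ge K$. To this bound and (4), add the Taylor error of $\mathcal Q_\lambda$, which lies between $-\frac{\mu_1}2\|\delta\|_2^2$ and $-\frac{\mu_2}2\|\delta\|_2^2$. ∎

We record some numerical facts. They follow from (15), from (17) with $\delta=e_1$, and from $\kappa\ge1-\frac\alpha{8v}$ and $\xi\ge10\sigma$:
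$$8\sigma\bar r\le\Lambda,\qquad2\mu_1<\alpha\le v+4\sigma,\qquad\Delta_{\min}\ge80\max\{1,8v/\alpha\}\,\sigma\bar\epsilon^2.\tag{18}$$
Following Negahban et al. (2012), let $S:=\{j:|\beta^*_j|>\sqrt\zeta\}$. Then $|S|\le s$ and $\sum_{j\notin S}|\beta_j^*|\le s\sqrt\zeta$, so
$$W(\beta)\le\sqrt{|S|}\,\|\beta-\beta^*\|_2+s\sqrt\zeta\le\sqrt{|S|}\,\|\beta-\hat\beta\|_2+\bar\epsilon/8.\tag{19}$$
If $S\neq\emptyset$, then $\theta<1$ gives $\sigma<\alpha/256$, hence $v\ge\alpha/2$, and $\kappa<1$ gives $\theta<\alpha/(16v)\le1/8$. In all cases, therefore,
$$2048|S|\sigma\le\alpha.\tag{20}$$

Define
$$G(\beta):=\langle\nabla\bar{\mathcal L}_m(\hat\beta),\beta-\hat\beta\rangle+\mathcal H_\lambda(\beta)-\mathcal H_\lambda(\hat\beta).$$
First-order optimality of $\hat\beta$ says that $G\ge0$ on $\Omega$. For $\beta,\beta'\in\Omega$ with midpoint $p$, put
$$x:=\tfrac12\big(\|\beta-\hat\beta\|_1+\|\beta'-\hat\beta\|_1\big),\qquad D^2:=\tfrac12\big(\|\beta-\hat\beta\|_2^2+\|\beta'-\hat\beta\|_2^2\big),$$
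$$F:=\tfrac12\big(G(\beta)+G(\beta')\big)+\bar{\mathcal T}(p,\hat\beta)+\tfrac{\mu_1}8\|\beta-\beta'\|_2^2.$$
When $\beta=\beta'$, the quantity $F$ is the objective gap $\phi(\beta)-\phi(\hat\beta)$. The next lemma bounds the *squared* $\ell_1$-error *linearly* in this gap, which is why epochs are not needed.

**Lemma 3.** *Under the hypotheses of Theorem 2, $\|\hat\beta-\beta^*\|_1\le\bar\epsilon/2$, and for all $\beta,\beta'\in\Omega$,*
$$4\sigma x^2\le F+\tfrac5{16}\alpha D^2+40\sigma\bar\epsilon^2.\tag{21}$$

*Proof.* Expanding the definitions gives
$$F=\bar{\mathcal L}_m(p)+\tfrac12\big(\mathcal H_\lambda(\beta)+\mathcal H_\lambda(\beta')\big)-\phi(\hat\beta)+\tfrac{\mu_1}8\|\beta-\beta'\|_2^2\ge\phi(p)-\phi(\hat\beta)\ge0.$$
Let $X$ and $w$ be the averages of $\|\cdot-\beta^*\|_1$ and $W$ over the two points $\beta,\beta'$. In the expression for $F$, use $\phi(\hat\beta)\le\phi(\beta^*)$ and the concavity of $\mathcal Q_\lambda$, and then apply (8) at both points. By the parallelogram law,
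$$F\ge\mathcal L_m(p)-\mathcal L_m(\beta^*)-\tfrac{\mu_1}2\|p-\beta^*\|_2^2+\Lambda X-2\Lambda w.$$
Since $\mathcal T\ge\bar{\mathcal T}$ and $\alpha\ge\mu_1$, (15) and (17) show that the first three terms sum to at least $-\frac14\Lambda X-\sigma X^2$. By (6) and (18), $\sigma X^2\le\frac18\Lambda(X+2w)$. Thus $F\ge\frac58\Lambda X-\frac94\Lambda w$.

Set $Z:=\max\{X-4w,0\}$. Then $Z\le\bar r$ by (6), so
$$F\ge\tfrac58\Lambda Z\ge5\sigma Z^2.$$
For $\beta=\beta'=\hat\beta$ we have $F=0$, so $Z=0$ and $\|\hat\beta-\beta^*\|_1\le4W(\hat\beta)\le\bar\epsilon/2$. For a general pair, (19) now gives
$$x\le X+\bar\epsilon/2\le Z+A,\qquad A:=4\sqrt{|S|}\,D+\bar\epsilon.$$
Since $4(Z+A)^2\le5Z^2+20A^2$ and $A^2\le32|S|D^2+2\bar\epsilon^2$, inequality (21) follows from (20). ∎

*Proof of Theorem 2.* By (17), and by (21) with $\beta=\beta'=\beta^0$,
$$G(\beta^0)+\tfrac\alpha2\|\beta^0-\hat\beta\|_2^2\le\Delta_0+\sigma\|\beta^0-\hat\beta\|_1^2\le\tfrac54\Delta_0+\tfrac5{64}\alpha\|\beta^0-\hat\beta\|_2^2+10\sigma\bar\epsilon^2.$$
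As $\frac12-\frac5{64}\ge\frac5{12}$, this gives
$$\tfrac{12}5G(\beta^0)+\alpha\|\beta^0-\hat\beta\|_2^2\le3\Delta_0+24\sigma\bar\epsilon^2.\tag{22}$$
Assume now that $v\ge\frac78\alpha$. This is automatic if $\gamma_5\ge\gamma$, and the other case is treated in the Appendix. We use the potential
$$V(\beta):=G(\beta)+v\|\beta-\hat\beta\|_2^2.$$

Take $\beta=\beta^t$ and $\beta'=\beta^{t+1}$. First-order optimality in (14), tested at $\hat\beta$, reads
$$G(\beta')+\langle\nabla\bar{\mathcal L}_m(\beta)-\nabla\bar{\mathcal L}_m(\hat\beta),\beta'-\hat\beta\rangle\le\tfrac v2\big(\|\beta-\hat\beta\|_2^2-\|\beta'-\hat\beta\|_2^2-\|\beta-\beta'\|_2^2\big).$$
For any differentiable $f$ and any four points, direct expansion shows that
$$\langle\nabla f(\beta)-\nabla f(u),p-p'\rangle=\mathcal T_f(p,u)+\mathcal T_f(p',\beta)-\mathcal T_f(p',u)-\mathcal T_f(p,\beta).\tag{23}$$
Apply this with $f=\bar{\mathcal L}_m$, $u=\hat\beta$, $p=\frac12(\beta+\beta')$ and $p'=\beta+\hat\beta-p$, so that $p-p'=\beta'-\hat\beta$. The last three Taylor errors have increments $\hat\beta-p$ and $\pm\frac12(\beta-\beta')$, each of $\ell_1$-norm at most $x$. By (17), the inner product is therefore at least
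$$\bar{\mathcal T}(p,\hat\beta)+\tfrac\alpha2\|p-\hat\beta\|_2^2-\tfrac v4\|\beta-\beta'\|_2^2-3\sigma x^2.$$
Insert this into the optimality inequality and multiply by two. Since $2v\ge\alpha+\mu_1$ and $D^2=\|p-\hat\beta\|_2^2+\frac14\|\beta-\beta'\|_2^2$, we obtain
$$V(\beta')-V(\beta)+\alpha D^2\le6\sigma x^2-2F.$$
The definition of $F$ and (17) also give $G(\beta)\le2F+2\sigma x^2$. Adding one fifth of this inequality and applying Lemma 3, we find
$$V(\beta')-V(\beta)+\tfrac15G(\beta)+\alpha D^2\le\tfrac85(4\sigma x^2-F)\le\tfrac\alpha2D^2+64\sigma\bar\epsilon^2.$$
Because $D^2\ge\frac12\|\beta-\hat\beta\|_2^2$ and $\frac\alpha{8v}\le\frac15$, it follows that
$$V(\beta^{t+1})\le\Big(1-\frac\alpha{8v}\Big)V(\beta^t)+64\sigma\bar\epsilon^2.$$
Iterating, and using (22) with $\alpha/v\le\frac{12}5$, we conclude that
$$\alpha\|\beta^t-\hat\beta\|_2^2\le\frac\alpha vV(\beta^t)\le\kappa^t\frac\alpha vV(\beta^0)+512\sigma\bar\epsilon^2\le3\kappa^t\Delta_0+536\sigma\bar\epsilon^2.$$
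By (18), $\Delta_{\min}\ge560\sigma\bar\epsilon^2$, which proves (16). ∎

## 4. A counterexample with quadratic loss

The error in Theorem 1 of Li et al. (2019) enters through their Lemma 1. For the zero vector and the empty index set, that lemma asserts $\mathcal R_\lambda\ge\Lambda\|\cdot\|_1$, which fails for SCAD and MCP. We now show that the theorem itself fails.

Take $n=m^2$ with $m$ large. Let $\lambda=2\sqrt\zeta$ and $N=\lfloor1/(8\zeta)\rfloor$, and put $u=e_1+\dots+e_N$. Use the MCP regularizer, with $\rho'_\lambda(t)=\max\{\lambda-t,0\}$ for $t>0$, and take $q_\lambda(t)=-t^2/2$. This decomposition appears in their Example 1 and has $L=\mu_1=\mu_2=1$. Let $g=\|\cdot\|_1$, $\omega=1$ and $r=N\lambda$. For $\vartheta\in[0,1)$, define
$$\beta^*=\vartheta\lambda u,\qquad\gamma_1=\frac18+\frac1{2(1-\vartheta)},\qquad\Gamma=\gamma_1I-\frac{uu^\top}{8N},$$
$$\mathcal L_m(\beta)=\tfrac12(\beta-\lambda u)^\top\Gamma(\beta-\lambda u).$$
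We have $\Gamma\succeq I/2$ and $(u^\top\delta)^2\le\|\delta\|_1^2$. So (2) holds with $\tau_1=1/(8N\zeta)$, $\gamma_2=1$ and $\tau_2=0$. Condition (9) holds because
$$\nabla\mathcal L_m(\beta^*)=-\tfrac12\lambda u,\qquad2r\lambda=8N\zeta\le1,\qquad16r^2\tau_1^2\zeta=1.$$
Also $a=\gamma_1-\frac12\ge\frac18$, so all hypotheses of their theorem are met. The feasible point $\tilde\beta=\lambda u$ is stationary, since $\nabla\mathcal L_m(\tilde\beta)=0$ and $0\in\partial\mathcal R_\lambda(\tilde\beta)$. Its squared error is $(1-\vartheta)^2N\lambda^2$.

For $\vartheta=0$ we have $\gamma_1=\frac58\mu_1$ and may take $R_q=1$. The squared error tends to $\frac12$ as $m\to\infty$, while the first bound in (13) tends to zero. Hence the threshold in Theorem 1 is sharp under (9), for every $q\in[0,1]$.

For $q>0$ and $\vartheta>0$, take $R_q=N(\vartheta\lambda)^q$. The first bound in (13) is then at most $64C_2\vartheta^qN\lambda^2$, and it is violated for small $\vartheta$. So the original constants also fail slightly above the threshold.

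## 5. Conclusion

The recovery bound over $\ell_q$-balls reduces to inequality (12) and Hölder's inequality, and this argument reaches the exact curvature threshold. Linear convergence reduces to one recursion for $V$, which removes the initial radius condition and the doubly logarithmic term from the iteration count. Both arguments require $\rho_\lambda'(0+)$ to be finite, so they do not cover bridge penalties.

## Appendix

### Proof of Theorem 2 when $v<\frac78\alpha$

For $t=0$, (16) follows from (22) and (18). We show that every later iterate is already within the final tolerance.

By (18), $\alpha<32\sigma$. Then $\theta<1$ forces $s<1$, so $S=\emptyset$ and $\|\beta^*\|_1\le\bar\epsilon/8$. Put $f=\frac v2\|\cdot\|_2^2-\bar{\mathcal L}_m$. Since $v<\alpha$, (17) gives $|\mathcal T_f(\beta+\delta,\beta)|\le\sigma\|\delta\|_1^2$. Applying (23) with $u=\beta^*$ and $p,p'=\frac12(\beta+\beta^*\pm\|\beta-\beta^*\|_1e_j)$ for each $j$, we get
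$$\|\nabla f(\beta)-\nabla f(\beta^*)\|_\infty\le4\sigma\|\beta-\beta^*\|_1.$$
As $v+\mu_1\le44\sigma$, every $\beta\in\Omega$ satisfies
$$\|\nabla f(\beta)\|_\infty\le\tfrac14\Lambda+4\sigma\bar r+(v+\mu_1+4\sigma)\|\beta^*\|_1\le\tfrac34\Lambda+6\sigma\bar\epsilon.$$
If $\bar r\ge3\bar\epsilon$, the right side is at most $\Lambda$. The iterate $\beta^{t+1}$ minimizes $\frac v2\|\beta\|_2^2-\langle\nabla f(\beta^t),\beta\rangle+\mathcal H_\lambda(\beta)$ over $\Omega$, so (5) then gives $\beta^{t+1}=0$. If instead $\bar r<3\bar\epsilon$, feasibility gives $\|\beta^{t+1}\|_1<3\bar\epsilon$.

By Lemma 3, $\|\hat\beta\|_1\le\bar\epsilon$. In either case, therefore, $\alpha\|\beta^{t+1}-\hat\beta\|_2^2\le16\alpha\bar\epsilon^2$. Finally, (18) and $0<v<\frac78\alpha$ give
$$\Delta_{\min}\ge20(\alpha-v)\max\{1,8v/\alpha\}\,\bar\epsilon^2\ge\tfrac{35}2\alpha\bar\epsilon^2,$$
which proves (16). ∎
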